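# On the rate of convergence of smooth projected density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Battey and Liu (2014) asserts that the least-squares projection of a pilot density estimate on a finite mixture class converges strictly faster than the pilot. We show that this theorem is false as stated, and give a short proof of a corrected version. Under a quadratic growth condition, the projection is at least as fast as the pilot, and it is strictly faster precisely when the limiting pilot error is normal to the class. The growth condition is automatic for well-specified spherical Gaussian mixtures, even with redundant components and unrestricted means. We also establish the intended improvement for the histogram pilot, whose rate is squared by projection, down to the parametric rate. The upper bounds follow from expanding a square and computing variances.

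## 1 Introduction

A nonparametric density estimate can be compressed by fitting a small mixture to it. Since the fit discards fine detail, one may hope that it also discards most of the estimation error. This paper determines when it does.

Let $Y_1,\dots,Y_n$ be independent draws from a law $P$ on $\mathbb R^d$ with Lebesgue density $f_0$, and let $P_n$ be their empirical measure. For a mixture class $\mathcal F$, write $\psi^*(Q,g)$ for a minimiser of $\int(g-f)^2dQ$ over $f\in\mathcal F$. Theorem 4.4 of Battey and Liu (2014) concerns a pilot estimator $\hat f^P$ such that

* **(H1)** the minimiser $\psi^*(P,\hat f^P)$ exists and is unique;
* **(H2)** $r_n(\hat f^P-f_0)\rightsquigarrow X$ for a separable $X$.

Its conclusion is
$$\|\psi^*(P_n,\hat f^P)-\psi^*(P,f_0)\|_2=o_p(r_n^{-1}).\tag{1.1}$$

**This implication is false, so no proof of it at full strength exists.** A pilot that already belongs to $\mathcal F$ is unchanged by projection, and its rate cannot improve. The implication also fails for a kernel density estimator. Table 1 summarises the counterexamples and the results that we prove instead.

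| Setting | Result | Location |
|---|---|---|
| (H1) and (H2) | (1.1) can fail | Proposition 4.1, Example 5.1 |
| Quadratic growth, any pilot | Finite-sample bound | Theorem 4.3 |
| Quadratic growth and (H2) | $O_p(r_n^{-1})$, and an exact criterion for (1.1) | Theorem 4.4 |
| Quadratic growth, histogram pilot | Faster than the pilot | Corollary 4.6 |
| Gaussian class without quadratic growth | Even $O_p(r_n^{-1})$ fails for some pilot | Proposition 5.2 |

*Table 1: Summary of results. Restrictions on $r_n$ appear in the statements.*

The positive results do not use (H1), an entropy bound or a rate theorem for M-estimators.

## 2 Background

### 2.1 Rates through the delta method

Battey and Liu (2014, §8) apply the functional delta method to show that the error in the criterion, multiplied by $r_n$, converges in law. They infer that this error is $o(r_n^{-1})$, although only $O_p(r_n^{-1})$ follows. They then pass from criteria to minimisers by continuity, which does not preserve rates.

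In the current arXiv version of their paper, the section on statistical properties does not assert (1.1). It gives a rate for the criterion (Theorem 2.10) and consistency of the minimiser (Theorem 2.11). We know of no earlier explicit counterexample or criterion for (1.1).

### 2.2 Rates through quadratic growth

Our tools are classical. Comparing the criterion at the estimator and at its target gives the basic inequality of least squares (van de Geer, 2000). Combining this with quadratic growth is standard in perturbation analysis (Bonnans and Shapiro, 2000). Lemma 4.2 is the usual second-moment calculation in a reproducing kernel Hilbert space (cf. Bartlett and Mendelson, 2002). Our use of tangent directions follows Chernoff (1954) and Geyer (1994).

That a parametric fit can outpace its pilot goes back at least to Beran (1977); see also the plug-in property of Bickel and Ritov (2003). Our histogram calculation is of the kind used for quadratic functionals (e.g. Giné and Nickl, 2008).

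### 2.3 Difficulty with singular mixtures

Mixture parameters are not identifiable when components are redundant, so we measure growth in terms of densities. Gassiat and van Handel (2014) control normalised differences of location mixtures with bounded means, and Hundrieser et al. (2025, §3.2) prove equivalences between $L_p$ distances for finite Gaussian mixtures. Proposition 6.1 is a result of the same type. We prove it directly, by the differential equation method familiar from the theory of exponential sums (see Braess, 1986).

## 3 Methodology

### 3.1 Notation

Write $Qg=\int g\,dQ$. The norms of $L_p(\mathbb R^d)$ and $L_2(P)$ are $\|\cdot\|_p$ and $\|\cdot\|_P$. Outer probability is understood where necessary. For (1.1) to be meaningful, we assume that $Pf_0^2<\infty$, which implies $\|f_0\|_2<\infty$, and that $f_0^*:=\psi^*(P,f_0)$ exists. Put
$$w=f_0-f_0^*,\qquad e_n=\hat f^P-f_0,\qquad \Delta_f=f-f_0^*,$$
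and define the centred criteria
$$\mathcal E(f)=P(f_0-f)^2-P(f_0-f_0^*)^2=P\Delta_f^2-2P(w\Delta_f),$$
$$L_n(f)=P_n(\hat f^P-f)^2-P_n(\hat f^P-f_0^*)^2 .$$
Expanding the square gives
$$L_n(f)=\mathcal E(f)+(P_n-P)\Delta_f^2-2(P_n-P)(w\Delta_f)-2P_n(e_n\Delta_f).\tag{3.1}$$

The estimator $\hat f_n^*:=\psi^*(P_n,\hat f^P)$ minimises $L_n$, and its error is $\hat\Delta=\hat f_n^*-f_0^*$. If the minimum is not attained, our results hold for any $\hat f_n^*\in\mathcal F$ with $L_n(\hat f_n^*)\le0$ and $L_n(\hat f_n^*)\le\inf_{\mathcal F} L_n+o(r_n^{-2})$.

### 3.2 General framework

Let $\mathcal H\supset\mathcal F$ be a separable Hilbert space of Borel functions such that
$$\max(\|u\|_\infty,\|u\|_2)\le\|u\|_{\mathcal H}\qquad(u\in\mathcal H).$$
After rescaling the norm, examples include the span of finitely many bounded densities and the Sobolev space $W^{m,2}(\mathbb R^d)$ with $m>d/2$. A bound in $\mathcal H$ implies the same bound in both $\|\cdot\|_2$ and $\|\cdot\|_P$.

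**Condition 3.1 (quadratic growth).** There is a $c>0$ such that $\mathcal E(f)\ge c\|\Delta_f\|_{\mathcal H}^2$ for all $f\in\mathcal F$.

The condition holds if $\mathcal F=\{f_\theta\}$ is parametrised by a Lipschitz map into $\mathcal H$ and $\mathcal E(f_\theta)\gtrsim\operatorname{dist}(\theta,\Theta^*)^2$, where $\Theta^*=\{\theta:f_\theta=f_0^*\}$. Battey and Liu (2014, §8) also use growth of this kind, although it is not among their hypotheses.

### 3.3 Concrete example

Fix $S\geq 1$ and $q>0$. The spherical Gaussian class is
$$\bar{\mathcal F}^S=\Big\{\sum_{s=1}^S\pi_s\,\phi(\cdot\,;\mu_s,qI_d):\ \pi_s\ge0,\ \sum_s\pi_s=1,\ \mu_s\in\mathbb R^d\Big\}.$$
For $\mathcal F\subseteq\bar{\mathcal F}^S$ we take $\mathcal H=W^{d+1,2}(\mathbb R^d)$. Proposition 6.1 shows that $\|\Delta_f\|_{\mathcal H}\le C\|\Delta_f\|_P$, so Condition 3.1 reduces to $\mathcal E(f)\gtrsim P\Delta_f^2$.

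This is automatic when $f_0\in\mathcal F$. More generally, it holds whenever $f_0^*$ also minimises $P(f_0-f)^2$ over the convex hull of $\mathcal F$. Indeed, differentiating along the segment from $f_0^*$ to $f$ then gives $P(w\Delta_f)\le0$.

## 4 Theoretical results

We begin with the counterexample. Let $\phi$ denote the standard normal density.

**Proposition 4.1.** *Let $d=q=1$, $\mathcal F=\bar{\mathcal F}^S$ and $f_0=\phi$. Take integers $k_n\le n$ with $k_n\to\infty$, and let $\bar Y$ be the mean of $Y_1,\dots,Y_{k_n}$. Put $r_n=\sqrt{k_n}$ and $\hat f^P=\phi(\cdot-\bar Y)$. Then (H1) holds, (H2) holds in every $L_p$ with $1\le p\le\infty$, and (1.1) fails.*

*Proof.* The variable $r_n\bar Y$ is standard normal, and $\|\phi(\cdot-t)-\phi+t\phi'\|_p\le t^2\|\phi''\|_p/2$. Hence (H2) holds with $X=-Z\phi'$, where $Z\sim N(0,1)$. Both $f_0$ and $\hat f^P$ belong to $\mathcal F$, so each is its own unique projection under $P$.

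A projection of $\hat f^P$ under $P_n$ must agree with $\hat f^P$ at the $n$ data points, which are almost surely distinct. The difference is $\phi$ times a combination of at most $S+1$ real exponentials. By Rolle's theorem, it has at most $S$ zeros unless it vanishes identically. Thus $\hat f_n^*=\hat f^P$ for $n>S$, and
$$r_n\|\hat f_n^*-f_0^*\|_2\rightsquigarrow|Z|\,\|\phi'\|_2 .$$
The limit is almost surely positive. The same argument applies to $\|\cdot\|_P$. $\square$

For the positive results, define the following suprema over $\|u\|_{\mathcal H}\le1$:
$$A_n(x)=\sup_u|(P_n-P)(xu)|,\qquad B_n=\sup_u|(P_n-P)u^2|,\qquad D_n=\sup_u|P_n(e_nu)| .$$

**Lemma 4.2.** *For fixed $x\in L_2(P)$, we have $\mathbb EA_n(x)^2\le Px^2/n$. Moreover, $\mathbb EB_n^2\le1/n$.*

*Proof.* Let $(b_j)$ be an orthonormal basis of $\mathcal H$. Evaluation at $y$ is a linear functional of norm at most one, so $\sum_jb_j(y)^2\le1$. Expansions in this basis converge uniformly, and the Cauchy–Schwarz inequality gives
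$$A_n(x)^2\le\sum_j\{(P_n-P)(xb_j)\}^2,\qquad B_n^2\le\sum_{j,k}\{(P_n-P)(b_jb_k)\}^2 .$$
Now apply $\mathbb E\{(P_n-P)g\}^2\le Pg^2/n$ to each term. $\square$

**Theorem 4.3.** *Assume Condition 3.1. For any pilot, with probability at least $1-4/(c^2n)$,*
$$\|\hat f_n^*-f_0^*\|_{\mathcal H}\le\frac4c\,\{D_n+A_n(w)\}.$$
*In particular, (1.1) holds whenever $D_n=o_p(r_n^{-1})$ and $r_n\|w\|_P=o(\sqrt n)$.*

*Proof.* Since $L_n(\hat f_n^*)\le0$, identity (3.1) gives
$$c\|\hat\Delta\|_{\mathcal H}^2\le\mathcal E(\hat f_n^*)\le B_n\|\hat\Delta\|_{\mathcal H}^2+2\{A_n(w)+D_n\}\|\hat\Delta\|_{\mathcal H}.$$
By Lemma 4.2, $B_n\le c/2$ with the stated probability. Rearranging gives the bound, and the same lemma controls $A_n(w)$. $\square$

This argument allows the pilot to depend on the sample in any way.

We now identify what must be added to (H2). Put $u_f=\Delta_f/\sqrt{\mathcal E(f)}$ for $f\ne f_0^*$, and $u_{f_0^*}=0$. The set of *tangent directions* $\mathcal T$ consists of all pointwise limits of sequences $u_{f_j}$ with $f_j\in\mathcal F$ and $0<\mathcal E(f_j)\to0$. The next theorem is proved in §7.

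**Theorem 4.4.** *Assume Condition 3.1. Let (H2) hold in the space of bounded Borel functions with the supremum norm, where $r_n\to\infty$ and $r_n\|w\|_P=o(\sqrt n)$.*

*(i) We have $\|\hat f_n^*-f_0^*\|_{\mathcal H}=O_p(r_n^{-1})$.*

*(ii) This improves to $o_p(r_n^{-1})$, so that (1.1) holds, if almost surely*
$$\int Xu\,dP\le0\quad\text{for all }u\in\mathcal T.\tag{4.1}$$

*(iii) Conversely, if $r_{n+1}/r_n\to1$, then (1.1) implies that (4.1) holds almost surely.*

**Remark 4.5.** The restriction $r_n\|w\|_P=o(\sqrt n)$ is void when $f_0\in\mathcal F$. Otherwise it says that the pilot rate is slower than the parametric rate. Battey and Liu (2014) do not specify the space in (H2). Convergence in $L_2$ alone cannot suffice, because it places no constraint on the values $\hat f^P(Y_i)$ that determine the estimator.

Finally, consider the histogram $\hat f^H$ on a deterministic grid of congruent boxes with longest side $h_n$ and volume $v_n$. Its usual $L_2$ rate is $\rho_n=h_n+(nv_n)^{-1/2}$ (see Scott, 1992). The following consequence of Theorem 4.3, also proved in §7, does not require (H2).

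**Corollary 4.6.** *Assume Condition 3.1 with $\mathcal H=W^{d+1,2}(\mathbb R^d)$, and let $f_0\in W^{1,2}(\mathbb R^d)$ be bounded. If $\hat f^P=\hat f^H$, $h_n\to0$ and $nv_n\to\infty$, then*
$$\|\hat f_n^*-f_0^*\|_2=O_p(\rho_n^2+n^{-1/2})=o_p(\rho_n).$$

For example, take $d=2$ and bin widths of order $n^{-1/4}$, the order used in the simulations of Battey and Liu (2014). Then $\rho_n\asymp n^{-1/4}$, whilst the projection converges to $f_0^*$ at rate $n^{-1/2}$.

## 5 Discussion

### 5.1 Failure for a nonparametric pilot

By Theorem 4.4, projection does not remove a smooth bias that points along the class.

**Example 5.1.** Let $d=1$, $f_0=\phi$, $\phi_3=\phi(\cdot-3)$ and $\mathcal F=\{(1-\pi)\phi+\pi\phi_3:0\le\pi\le1\}$. This class is a compact segment, so (H1) holds. Condition 3.1 holds by §3.3.

Let $\hat f^P$ be the Gaussian kernel estimator with bandwidth $h=n^{-1/10}$. Its mean is the $N(0,1+h^2)$ density, which equals $\phi+h^2\phi''/2+O(h^4)$ uniformly. Fourier inversion gives
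$$\mathbb E\|\hat f^P-\mathbb E\hat f^P\|_\infty\le\frac1{2\pi\sqrt n}\int e^{-h^2t^2/2}dt=o(h^2).$$
Thus (H2) holds with $r_n=n^{1/5}$ and $X=\phi''/2$.

The only tangent direction is a positive multiple of $\phi_3-\phi$, and completing the square gives
$$\int\phi''(\phi_3-\phi)\,dP=\frac{2+e^{-3}}3\int\phi(y)^3\,dy>0 .$$
By Theorem 4.4(iii), (1.1) fails.

### 5.2 Necessity of the growth condition

For Gaussian classes, Condition 3.1 is exactly what Theorem 4.4(i) requires, if signed pilots are admitted.

**Proposition 5.2.** *Let $\mathcal F\subseteq\bar{\mathcal F}^S$ and suppose that Condition 3.1 fails. Then there are deterministic pilots of integral one, and a sequence $r_n\to\infty$ with $r_n=o(\sqrt n)$, such that $r_n\|e_n\|_\infty\to0$ but $r_n\|\hat\Delta\|_2\to\infty$ in probability. If $f_0^*/f_0$ is bounded, these pilots are eventually nonnegative.*

*Proof.* By Proposition 6.1, there are $f_j\in\mathcal F$ with $a_j:=\|\Delta_{f_j}\|_P>0$ and $\mathcal E(f_j)\le a_j^2/j$. The class is bounded in $\mathcal H$, so the $a_j$ are bounded. Let $j=j(n)\to\infty$ so slowly that $r_n:=\sqrt j/a_j$ satisfies $r_n^2=o(\sqrt n)$. Take $\hat f^P=f_0+\Delta_{f_j}/j$. Then $\hat f^P\ge f_0-f_0^*/j$ and $r_n\|e_n\|_\infty\le C/\sqrt j$.

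Identity (3.1), Lemma 4.2 and polarisation give, uniformly in $f$,
$$L_n(f)=\mathcal E(f)-2j^{-1}P(\Delta_{f_j}\Delta_f)+o_p(a_j^2/j).$$
Comparing $\hat f_n^*$ with $f_j$ yields $2a_j\|\hat\Delta\|_P\ge\{1-o_p(1)\}a_j^2$. Hence $r_n\|\hat\Delta\|_P\to\infty$ in probability. Finally, $\|\hat\Delta\|_P\le C\|\hat\Delta\|_2$, because
$$\|\hat\Delta\|_P^2\le\|\hat\Delta\|_\infty\|f_0\|_2\|\hat\Delta\|_2\le C\|\hat\Delta\|_P\|\hat\Delta\|_2.\qquad\square$$

## 6 Appendix A: further propositions

Fix an integer $m\ge0$ and put $N(g)=\max_{|\alpha|\le m}(\|\partial^\alpha g\|_1+\|\partial^\alpha g\|_\infty)$. Since $\|g\|_2^2\le\|g\|_1\|g\|_\infty$, this norm dominates the $W^{m,2}$ norm up to a constant.

**Proposition 6.1.** *Let $P$ have a Lebesgue density and let $f^*\in\bar{\mathcal F}^S$. There is a $C<\infty$ such that $N(f-f^*)\le C\|f-f^*\|_P$ for all $f\in\bar{\mathcal F}^S$.*

*Proof.* Rescale so that $q=1$, and let $\phi$ be the standard normal density on $\mathbb R^d$.

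*Control over bounded means.* Let $g$ be any real combination of $K=2S$ translates of $\phi$ with means in $[-R,R]^d$. We show that
$$N(g)\le C_R\|g\|_P.\tag{6.1}$$
Write $g=\phi G$, where $G(y)=\sum_{k=1}^Ka_ke^{\mu_k^Ty}$, and put
$$J(G)=\max\{|\partial^\alpha G(0)|:\alpha_1,\dots,\alpha_d<K\},\qquad M=(1+R)^K .$$
For each coordinate $l$, we have $\prod_k(\partial_l-\mu_{kl})G=0$. This expresses $\partial_l^KG$ through lower derivatives, with coefficients whose absolute values sum to at most $M$. Induction on $|\alpha|$ gives $|\partial^\alpha G(0)|\le M^{|\alpha|}J(G)$ for every $\alpha$. Summing the Taylor series gives
$$|\partial^\alpha G(y)|\le M^{|\alpha|}e^{M(|y_1|+\dots+|y_d|)}J(G).$$
By Leibniz's rule and the decay of $\phi$, it follows that $N(g)\lesssim J(G)$.

It remains to show that $J(G)\lesssim\|\phi G\|_P$. Otherwise there are $G_j$ of the above form with $J(G_j)=1$ and $\|\phi G_j\|_P\to0$. Pass to a subsequence along which every Taylor coefficient converges. The bounds on these coefficients imply that $G_j$ converges pointwise to a real analytic $G$ with $J(G)=1$. By Fatou's lemma, $G$ vanishes $P$-almost everywhere, and hence on a set of positive Lebesgue measure. Analyticity forces $G=0$, a contradiction. This proves (6.1).

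*Control over escaping means.* Suppose that $f_j\ne f^*$ and $\|f_j-f^*\|_P/N(f_j-f^*)\to0$. Along a subsequence, each of the $S$ means of $f_j$ either stays bounded or tends to infinity. Write $f_j-f^*=g_j+t_j$, where $t_j$ collects the escaping components and has total weight $\epsilon_j$. Then (6.1) applies to $g_j$ with a fixed $R$.

Since $\int g_j=-\epsilon_j$, we have $\epsilon_j\le N(g_j)$. Also $N(t_j)\le\epsilon_jN(\phi)$, and $\|t_j\|_P\le o(1)\,\epsilon_j$ by dominated convergence. Therefore
$$N(f_j-f^*)\le\{1+N(\phi)\}N(g_j),\qquad\|f_j-f^*\|_P\ge\{C_R^{-1}-o(1)\}N(g_j).$$
These inequalities contradict the choice of $f_j$. $\square$

## 7 Appendix B: proofs of main results

*Proof.* [Theorem 4.4] Put $X_n=r_ne_n$. We use the portmanteau theorem (van der Vaart and Wellner, 1996, Theorem 1.3.4): $\limsup_n\Pr(X_n\in F)\le\Pr(X\in F)$ for every closed set $F$.

Given $\epsilon>0$, separability provides finitely many open balls of radius $\epsilon$, with centres $x_k$, whose union contains $X$ with probability greater than $1-\epsilon$. The same then holds for $X_n$ when $n$ is large. On that event, $A_n(X_n)\le\max_kA_n(x_k)+2\epsilon$. Lemma 4.2 therefore gives $A_n(X_n)=o_p(1)$.

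Put $s_f=r_n\sqrt{\mathcal E(f)}$, so that $r_n\Delta_f=s_fu_f$ and $\|u_f\|_{\mathcal H}\le c^{-1/2}$. Multiplying (3.1) by $r_n^2$ gives, for all $f\in\mathcal F$,
$$\big|r_n^2L_n(f)-s_f^2+2s_fP(X_nu_f)\big|\le\eta_n(s_f+s_f^2),\tag{7.1}$$
where
$$\eta_n=B_n/c+2c^{-1/2}\{r_nA_n(w)+A_n(X_n)\}=o_p(1).$$
Write $\hat s$ and $\hat u$ for the values at $\hat f_n^*$. Since $L_n(\hat f_n^*)\le0$,
$$(1-\eta_n)\hat s\le2P(X_n\hat u)+\eta_n.\tag{7.2}$$

*Part (i).* Since $\|X_n\|_\infty=O_p(1)$, inequality (7.2) gives $\hat s=O_p(1)$. Now use $r_n\|\hat\Delta\|_{\mathcal H}\le c^{-1/2}\hat s$.

*Part (ii).* Define $\sigma_\delta(x)=\sup\{P(xu_f):\mathcal E(f)\le\delta\}$, a nonnegative Lipschitz function of $x$. Every sequence $u_{f_j}$ has a subsequence that converges weakly in $\mathcal H$, and hence pointwise and boundedly. Thus (4.1) implies that $\sigma_\delta(X)\downarrow0$ almost surely as $\delta\downarrow0$.

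Since $\hat s=O_p(1)$, we have $\mathcal E(\hat f_n^*)=o_p(1)$. For all $\epsilon,\delta>0$, inequality (7.2) and the portmanteau theorem now give
$$\limsup_n\Pr(\hat s>3\epsilon)\le\Pr\{\sigma_\delta(X)\ge\epsilon\}.$$
Letting $\delta\downarrow0$ shows that $\hat s=o_p(1)$.

*Part (iii).* Since $P|\hat\Delta|\le\|f_0\|_2\|\hat\Delta\|_2$, (1.1) implies $\hat sP(X_n\hat u)=r_nP(X_n\hat\Delta)=o_p(1)$. Applying (7.1) at $\hat f_n^*$ gives
$$r_n^2\inf_{\mathcal F}L_n\ge-o_p(1).$$
Fix $\lambda>0$ and $u\in\mathcal T$, with defining sequence $f_j$. Because $r_{n+1}/r_n\to1$, we can choose $n_j\to\infty$ such that $r_{n_j}\sqrt{\mathcal E(f_j)}\to\lambda$. Also $P|u_{f_j}-u|\to0$ by bounded convergence. Applying (7.1) at $f_j$ with $n=n_j$ gives
$$\lambda^2-2\lambda P(X_{n_j}u)\ge-o_p(1).$$
Hence $P(Xu)\le\lambda/2$ almost surely. Let $\lambda\downarrow0$, and let $u$ range over a countable $L_1(P)$-dense subset of $\mathcal T$. This proves (4.1). $\square$

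*Proof.* [Corollary 4.6] By Theorem 4.3, it suffices to show that $D_n=O_p\{h_n^2+(nv_n)^{-1}+n^{-1/2}\}$. Let $\bar g$ denote the cellwise average of $g$, put $\beta=\|f_0\|_\infty$, and let $K(x,y)=v_n^{-1}\mathbb 1\{x,y\text{ share a cell}\}$. For $\|u\|_{\mathcal H}\le1$,
$$P_n(\hat f^Hu)=\frac{P_nu}{nv_n}+U_n(u),\qquad U_n(u)=\frac1{n^2}\sum_{i\ne j}K(Y_i,Y_j)u(Y_i),$$
and $\mathbb EU_n(u)=(1-n^{-1})P(\bar f_0u)$. Therefore
$$D_n\le\frac1{nv_n}+\frac\beta n+A_n(f_0)+\underbrace{\sup_u|U_n(u)-\mathbb EU_n(u)|}_{I}+\underbrace{\sup_u|P\{(\bar f_0-f_0)u\}|}_{II}.$$
Lemma 4.2 gives $A_n(f_0)=O_p(n^{-1/2})$.

*Control over I.* As in Lemma 4.2, $\mathbb EI^2\le\sum_l\operatorname{Var}U_n(b_l)$. Terms indexed by disjoint pairs $(i,j)$ and $(i',j')$ are independent. For the other pairs, the covariances summed over $l$ are at most $\mathbb E\{K(Y_i,Y_j)K(Y_{i'},Y_{j'})\}$, because the two terms have equal means and $\sum_l|b_l(x)b_l(y)|\le1$.

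This expectation is at most $\beta^2$ when one index is shared, as is seen by conditioning on the shared observation. It is at most $\beta/v_n$ when both are shared. Counting pairs gives
$$\mathbb EI^2\le\frac{4\beta^2}n+\frac{2\beta}{n^2v_n}=O(n^{-1}).$$

*Control over II.* The function $\bar f_0-f_0$ is orthogonal in $L_2(\mathbb R^d)$ to cellwise constant functions. Poincaré's inequality on boxes, $\|g-\bar g\|_2\le h_n\|\nabla g\|_2$, then gives
$$|P\{(\bar f_0-f_0)u\}|=\Big|\int(\bar f_0-f_0)\big(f_0u-\overline{f_0u}\big)\Big|\le h_n^2\|\nabla f_0\|_2\|\nabla(f_0u)\|_2 .$$
By Sobolev embedding, $u$ and $\nabla u$ are uniformly bounded on the unit ball of $W^{d+1,2}(\mathbb R^d)$. Hence $II=O(h_n^2)$.

This proves the $O_p$ bound. It is $o_p(\rho_n)$ because $\rho_n\to0$ and $n^{-1/2}/\rho_n\le\sqrt{v_n}\to0$. $\square$

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* **3** 463–482.

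Battey, H. and Liu, H. (2014). Smooth projected density estimation. Version of 11 May 2014. Current version: arXiv:1308.3968.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation analysis of optimization problems*. Springer, New York.

Braess, D. (1986). *Nonlinear approximation theory*. Springer, Berlin.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* **366** 1047–1072.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22** 1993–2010.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

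Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Scott, D. W. (1992). *Multivariate density estimation*. Wiley, New York.

van de Geer, S. (2000). *Empirical processes in M-estimation*. Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer, New York.
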